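# On the Worst-Case Pollaczek–Khinchine Formula for Queues with Markov-Modulated Service Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** In peer-to-peer (P2P) networks and fading channels, the service rate of a queue follows a Markov process with many states, and closed-form results are rare. We determine the exact worst case for Poisson arrivals of rate $\lambda$ and exponential job sizes. Let the service rate have mean $\bar\mu>\lambda$ and finite variance $\sigma^2$. Let it be driven by a stationary Markov process that is independent of the jobs and has $L^2$ relaxation time at most $\tau$. We prove that the mean queue length satisfies
$$L\le\Big(1+\frac{\tau\sigma^2}{\bar\mu}\Big)\frac{\lambda}{\bar\mu-\lambda},$$
with equality exactly for a two-state on–off server. The same server maximizes all integer moments and all positive exponential moments of the queue length and of the first-come, first-served sojourn time. The state space may be infinite, and we assume neither reversibility, monotonicity nor bounded rates. The upper bound conjectured for P2P networks is a special case. For general job sizes of finite variance we prove a weaker bound on the mean workload, which is sharp in heavy traffic.

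## I. Introduction

The capacity of a P2P system changes whenever a peer joins or leaves, and that of a wireless link changes with the fading. Both are modeled by a single queue whose service rate is a function of a Markov process, called the environment. A designer seldom knows the whole generator of this process. It is more realistic to know the mean rate, the variance of the rate, and the time the environment needs to forget its state. This paper asks how large the delay can be when only these three numbers are given.

### A. Previous work

Two-state environments were analyzed by Eisen and Tainiter [4] and by Yechiali and Naor [5]. Huang and Lee [6] wrote the solution as a generalized Pollaczek–Khinchine (P-K) formula. Larger finite environments can be treated numerically [7], [8].

In the P2P model, servers of rate $\mu_c$ arrive in a Poisson stream and stay for exponential times of mean $1/\mu_s$. Li et al. [2] conjectured that $L$ lies between the M/M/1 value $L_1$ and $(1+\mu_c/\mu_s)L_1$. Zhang, Lee, Ye and Hu [1], whose paper is our starting point, identified these values as two limits of the model, the upper one through an on–off server (see also [3]). They proposed that the variance of the service rate governs the queue length. Their passage from limits to bounds rests on a monotonicity property that is inferred from a Taylor approximation and is not proved. Such properties are delicate. For modulated arrivals, monotonicity in the speed of the environment holds under stochastic monotonicity assumptions [14] and fails in general [15].

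For finite environments, the mean queue length is an explicit heavy-traffic term plus a remainder that depends on the state of the environment when the queue is empty [9]–[11]. The remainder can be bounded by the extreme values of the solution of a Poisson equation. Such bounds depend on the whole chain, and in the P2P model that solution is unbounded. Heavy-traffic limits for countable environments with bounded rates are obtained in [12].

Two other lines of work are close in spirit. The first consists of two-moment bounds for renewal queues, such as Kingman's inequality [16] and the extremal two-point interarrival laws for GI/M/1 [17]. The second bounds exponential moments of sums along a Markov chain through the spectral gap [18], [19]. In particular, León and Perron [18] found that a two-state chain is extremal for that problem. Such estimates control the decay rate of a queue-length tail, but they do not give sharp bounds on its moments.

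### B. Our approach and contribution

Throughout, arrivals are Poisson with rate $\lambda<\bar\mu$, the service rate has finite variance $\sigma^2$, and the environment is independent of the jobs and has relaxation time at most $\tau$.

1. For exponential job sizes, the largest possible mean queue length is $(1+\tau\sigma^2/\bar\mu)L_1$ at every load, and only an on–off rate process attains it (Theorem 1). In the P2P model $\tau\sigma^2/\bar\mu=\mu_c/\mu_s$, so this gives a complete proof of the bound in [1], [2].
2. For exponential job sizes, the same on–off server maximizes $Ef(Q)$ for every $f$ whose first three differences are nonnegative, where $Q$ is the queue length (Theorem 2). This gives sharp bounds on all integer and positive exponential moments of queue length and sojourn time.
3. For general job sizes of finite variance, the mean workload exceeds the classical P-K value by at most $\tau\sigma^2/(\bar\mu-\lambda)$ (Theorem 3). The on–off server attains a fraction $\lambda/\bar\mu$ of this excess.

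We also show that $\tau$ cannot be replaced in Theorem 1 by the correlation time of the rate, which is the parameter of the heavy-traffic limit.

We apply the Poincaré inequality to the conditional mean queue length given the environment. This leaves one boundary term of unknown sign. The main step is to control it by the kernel that carries the environment from the start of a busy period to its end.

Section II describes the model and derives balance relations. Section III bounds the mean, and Section IV the higher moments. Section V treats general job sizes, Section VI examines special cases, and Section VII concludes.

## II. Markov Model of a Variable-Rate Server

### A. System description

The environment $(J_t)_{t\in\mathbb R}$ is a stationary Markov process on a Polish space, with right-continuous paths, transition kernels $P_t$ and marginal law $\pi$. For a function $f$ of the state, write
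$$\langle f\rangle=\int f\,d\pi,\qquad \tilde f=f-\langle f\rangle,\qquad \|f\|^2=\langle f^2\rangle .$$
We assume that the *relaxation time* is at most $\tau\in(0,\infty)$, meaning that
$$\|P_t\tilde f\|\le e^{-t/\tau}\|\tilde f\|\qquad (f\in L^2(\pi),\ t\ge0).\tag{1}$$
For a reversible process one may take $1/\tau$ to be the spectral gap, if it is positive. For any finite irreducible chain with generator $G$, one may take the gap of $(G+G^*)/2$, where $G^*$ is the adjoint in $L^2(\pi)$.

The server works at speed $\mu(J_t)\ge0$. Independently of $J$, jobs arrive in a Poisson stream of rate $\lambda>0$ and have i.i.d. sizes $S$ of mean 1. Sizes are exponential except in Section V. We use the following parameters:

- mean rate $\bar\mu=\langle\mu\rangle$ and variance $\sigma^2=\|\tilde\mu\|^2\in(0,\infty)$;
- load $\rho=\lambda/\bar\mu<1$ and spare capacity $\delta=\bar\mu-\lambda$;
- fluctuation index $\kappa=\tau\sigma^2/\bar\mu$;
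- $L_1=\lambda/\delta$ and $L_2=(1+\kappa)L_1$.

With exponential sizes, service can be described by potential completions that, given $J$, form a Poisson process of intensity $\mu(J_t)$. Let $X$ jump up by one at each arrival and down by one at each potential completion. By (1) and the ergodic theorem, $X_t/t\to-\delta$ as $|t|\to\infty$. Hence the stationary number of jobs
$$Q_t=X_t-\inf_{s\le t}X_s$$
is finite, and it vanishes at arbitrarily early and arbitrarily late times. Put $Q=Q_0$ and $L=EQ$.

The *on–off server* with parameters $(\bar\mu,\sigma^2,\tau)$ has rates $0$ and $b=\bar\mu+\sigma^2/\bar\mu$. With $q=\bar\mu/b$, it switches on at rate $q/\tau$ and off at rate $(1-q)/\tau$. Its rate has mean $\bar\mu$ and variance $\sigma^2$, and $P_t\tilde f=e^{-t/\tau}\tilde f$ for every $f$. We mark its quantities with a star.

The law of $Q^*$ is classical [5], [6]. Let $F_0,F_1$ be its partial generating functions in the off and on states, let $F=F_0+F_1$, and put $s=\lambda(1-z)$. Balance in the off states gives $(q+\tau s)F_0=(1-q)F_1$. Balance between adjacent levels gives $bF_1-\delta=\lambda zF$. Therefore
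$$Ez^{Q^*}=\frac{\delta}{\delta+s+\dfrac{\kappa s}{1+\tau s}},\qquad EQ^*=L_2 .\tag{2}$$

### B. Balance relations

For $n\ge0$, define the following functions of the state $J_0$:
$$p_n=P(Q=n\mid J_0),\quad u_n=P(Q\ge n\mid J_0),\quad w_n=E[(Q-n)^+\mid J_0].$$
Write $u=u_1$, $m=w_0$ and $w_{-1}=m+1$, so that $w_{n-1}=w_n+u_n$.

**Lemma 1.** *Let $(Z_t,\xi_t)$ be integrable, jointly stationary with $J$, and determined by the history of the system up to time $t$. Suppose that, conditionally on the whole path of $J$,*
$$E[Z_t-Z_0\mid J]=\int_0^tE[\xi_s\mid J]\,ds .$$
*Put $g=E[Z_0\mid J_0]$ and $x=E[\xi_0\mid J_0]$. If $x\in L^2(\pi)$, then $\langle x\rangle=0$, $g\in L^2(\pi)$, and*
$$\|\tilde g\|\le\tau\|x\|,\qquad \|\tilde g\|^2\le\tau\langle\tilde gx\rangle .$$

*Proof.* Multiply the hypothesis by $\varphi(J_t)$, with $\varphi$ bounded, and take expectations. The Markov property gives
$$\langle g(\varphi-P_t\varphi)\rangle=\int_0^t\langle xP_s\varphi\rangle\,ds.\tag{3}$$
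The choice $\varphi=1$ gives $\langle x\rangle=0$. As $t\to\infty$, $P_t\varphi\to\langle\varphi\rangle$ boundedly and in $L^2$. Thus (1) gives $|\langle\tilde g\varphi\rangle|\le\tau\|x\|\|\varphi\|$, which proves the first inequality.

Now (3) extends to $\varphi\in L^2$. Taking $\varphi=\tilde g$ gives
$$(1-e^{-t/\tau})\|\tilde g\|^2\le\int_0^t\langle xP_s\tilde g\rangle\,ds.$$
Right-continuity of the paths makes $P_s$ strongly continuous on $L^2(\pi)$. Divide by $t$ and let $t\downarrow0$. ∎

Let $\gamma(t)$ be the first time after $t$ at which $X$ equals $X_t-1$. Define the Markov kernel
$$K\varphi(j)=E[\varphi(J_{\gamma(0)})\mid J_0=j].$$
For a finite environment this is the matrix $G$ of matrix-analytic theory, and (4) below is the familiar relation between $G$ and the rate matrix [7].

**Lemma 2.** *For measurable $\varphi\ge0$ and $n\ge0$,*
$$\langle\mu p_{n+1}\varphi\rangle=\lambda\langle p_nK\varphi\rangle,\tag{4}$$
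$$\langle\mu p_0\varphi\rangle=\langle\mu p_0K\varphi\rangle.\tag{5}$$

*Proof.* By monotone convergence we may assume that $\varphi$ is bounded. Jumps of $Q$ from $n$ to $n+1$ alternate with jumps from $n+1$ to $n$, and $\gamma$ maps each upward jump to the following downward one. Over any time interval, the sum of $\varphi(J_t)$ over the downward jumps therefore differs by at most $2\sup\varphi$ from the sum of $\varphi(J_{\gamma(t)})$ over the upward jumps. So the two sums have the same mean per unit time.

Given $J$, both input streams are Poisson, and a point at time $t$ affects neither $Q_{t-}$ nor $\gamma(t)$. The two means are thus $\langle\mu p_{n+1}\varphi\rangle$ and $\lambda E[1\{Q=n\}\varphi(J_{\gamma(0)})]$. The Markov property at time 0 gives (4).

Similarly, $\gamma$ maps each potential completion that finds the queue empty to the next such epoch. This gives (5). ∎

Summing (4) with suitable weights yields
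$$\langle\mu u\varphi\rangle=\lambda\langle K\varphi\rangle,\qquad \langle\mu m\varphi\rangle=\lambda\langle(m+1)K\varphi\rangle,\tag{6}$$
$$\langle\mu u_{n+1}\rangle=\lambda\langle u_n\rangle,\qquad \langle\mu w_n\rangle=\lambda\langle w_{n-1}\rangle\qquad(n\ge0).\tag{7}$$
In particular, $\langle\mu u\rangle=\lambda$ and $\langle\mu p_0\rangle=\delta$. The first identity in (6) shows that $K$ respects $\pi$-null sets. Together with Jensen's inequality, it gives
$$\lambda\|K\varphi\|^2\le\lambda\langle K(\varphi^2)\rangle\le\langle\mu\varphi^2\rangle.\tag{8}$$

**Lemma 3.** *The quantities $EQ^2$, $\|m\|$ and $\langle\mu m^2\rangle$ are finite, and*
$$\|\tilde w_n\|^2\le\tau\langle\tilde w_n(\lambda u_n-\mu u_{n+1})\rangle\qquad(n\ge0).\tag{9}$$

*Proof.* Apply Lemma 1 to $Z=\min(Q,N)$, for which $g=\sum_{n=1}^Nu_n$ and $|x|\le\lambda+\mu$. By (7), $\langle\mu g\rangle\le\lambda(1+\langle g\rangle)$. Hence
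$$\delta\langle g\rangle\le\lambda-\langle\tilde\mu\tilde g\rangle\le\lambda+\sigma\tau\|\lambda+\mu\|.$$
Letting $N\to\infty$ gives $L<\infty$. Lemma 1 now applies to $Z=(Q-n)^+$, with $x=\lambda u_n-\mu u_{n+1}$. It gives (9) and $\|m\|<\infty$.

For $\varphi=\min(m,N)$, (6) and (8) give
$$\langle\mu\varphi^2\rangle\le\langle\mu m\varphi\rangle\le\|m+1\|\sqrt{\lambda\langle\mu\varphi^2\rangle}.$$
Hence $\langle\mu m^2\rangle\le\lambda\|m+1\|^2$.

Finally, let $h=\sum_{n=1}^Nw_n\ge0$. The corresponding $x$ in Lemma 1 satisfies $x\le\lambda m$. Using also (7), we obtain
$$\|\tilde h\|^2\le\tau\langle hx\rangle\le\tau\lambda\|m\|\big(\langle h\rangle+\|\tilde h\|\big),\qquad \delta\langle h\rangle\le\lambda L+\sigma\|\tilde h\|.$$
These inequalities bound $\langle h\rangle$ uniformly in $N$. Since $\langle h\rangle\uparrow E[Q(Q-1)]/2$, the proof is complete. ∎

## III. Service Rate Fluctuation and the Mean Queue Length

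### A. Influence of the empty queue

The next lemma compares two starting laws for the environment: the law $\mu\pi/\bar\mu$, and its image under $K$. The second makes the server no more likely to be busy.

**Lemma 4.** $\langle\mu Ku\rangle\le\langle\mu u\rangle=\lambda$.

*Proof.* By (5), the probability measure $\nu=\mu p_0\pi/\delta$ is invariant for $K$. Let $Y$ have law $\nu$, and given $Y$ let $Y'$ have law $K(Y,\cdot)$. Then $\log p_0(Y)$ and $\log p_0(Y')$ have the same law. They are integrable because $p|\log p|\le1$ on $[0,1]$. The inequality $a\ge1+\log a$ now gives
$$\langle\mu Kp_0\rangle\ge\delta\,E\frac{p_0(Y')}{p_0(Y)}\ge\delta\big(1+E\log p_0(Y')-E\log p_0(Y)\big)=\delta .$$
Since $u=1-p_0$, the claim follows. ∎

Define the positive semidefinite form
$$C(f,g)=\langle\mu fg\rangle-\langle\mu f\rangle\langle\mu g\rangle/\bar\mu .$$
It is $\bar\mu$ times the covariance under $\mu\pi/\bar\mu$, so it is unchanged when constants are added to $f$ or $g$. Also put
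$$y=\tilde m+\rho\tau\tilde\mu .$$
The boundary term mentioned in the introduction is $C(u,m)$.

**Lemma 5.** $\displaystyle C(u,m)\ge(L+1)\,C(u,u)-\frac{\|y\|^2}{4\tau}$.

*Proof.* Let $\varepsilon=u-\rho$ and $v=C(u,u)$. Since $\langle\mu\varepsilon\rangle=0$, we have $C(u,m)=\langle\mu m\varepsilon\rangle$ and $v=\langle\mu u\varepsilon\rangle=\langle\mu\varepsilon^2\rangle$. Insert
$$m+1=(L+1+\lambda\tau)-\rho\tau\mu+y$$
into the second identity of (6), with the bounded function $\varphi=\varepsilon$. This gives
$$C(u,m)=(L+1+\lambda\tau)\,\lambda\langle K\varepsilon\rangle-\lambda\rho\tau\langle\mu K\varepsilon\rangle+\lambda\langle yK\varepsilon\rangle .$$
In the first term, $\lambda\langle K\varepsilon\rangle=v$ by (6). In the second, $\langle\mu K\varepsilon\rangle\le0$ by Lemma 4. For the third, (8) gives
$$\lambda|\langle yK\varepsilon\rangle|\le\|y\|\sqrt{\lambda v}\le\frac{\|y\|^2}{4\tau}+\lambda\tau v .$$
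Combining the three estimates proves the lemma. ∎

### B. Delay bounds

**Theorem 1.** *In the model of Section II-A with exponential job sizes,*
$$\frac{\lambda}{\bar\mu-\lambda}\le L\le\Big(1+\frac{\tau\sigma^2}{\bar\mu}\Big)\frac{\lambda}{\bar\mu-\lambda}.$$
*The upper bound is attained if and only if the process $\mu(J_t)$ has the law of the on–off server with parameters $(\bar\mu,\sigma^2,\tau)$.*

*Proof.* **1. Lower bound.** This is the standard convexity argument (compare [13]). Let $A(s,0]$ be the work arriving in $(s,0]$. The stationary workload is
$$V=\sup_{s\le0}\Big\{A(s,0]-\int_s^0\mu(J_t)\,dt\Big\}.$$
Condition on the arrivals. By Jensen's inequality, replacing $\mu(J_t)$ by $\bar\mu$ cannot increase the mean of this supremum. The classical P-K formula then gives, for any job-size law,
$$EV\ge\frac{\lambda ES^2}{2\delta}.\tag{10}$$
For exponential sizes, $ES^2=2$, and $EV=L$ by lack of memory.

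**2. Upper bound.** By (7) with $n=0$,
$$\delta L=\lambda-\langle\tilde\mu\tilde m\rangle.\tag{11}$$
Since $\rho\tau\sigma^2=\lambda\kappa$, this says that $\langle\tilde\mu y\rangle=\delta(L_2-L)$. By (9) with $n=0$,
$$\|\tilde m\|^2/\tau\le-\langle\mu u\tilde m\rangle=-C(u,m)-\rho\langle\tilde\mu\tilde m\rangle .$$
Equivalently, $\langle\tilde my\rangle/\tau+C(u,m)\le0$. Substitute $\tilde m=y-\rho\tau\tilde\mu$ and apply Lemma 5:
$$\rho\delta(L_2-L)\ge\frac{\|y\|^2}{\tau}+C(u,m)\ge\frac{3\|y\|^2}{4\tau}+(L+1)C(u,u)\ge0.\tag{12}$$

**3. Equality.** The on–off server attains the bound by (2). Conversely, suppose that $L=L_2$. Then (12) gives $y=0$ and $\mu u=\rho\mu$. Identity (5) and the first identity of (6) become
$$\langle\mu K\varphi\rangle=\langle\mu\varphi\rangle,\qquad \lambda\langle K\varphi\rangle=\rho\langle\mu\varphi\rangle.$$
Since $m+1$ is an affine function of $\mu$, the second identity of (6) shows that $\langle\mu m\varphi\rangle$ is a fixed multiple of $\langle\mu\varphi\rangle$. So $m$ is constant on $\{\mu>0\}$, and because $y=0$, so is $\mu$. The mean and variance force this constant rate to be $b$.

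Moreover, $\lambda-\mu u=\tilde m/\tau$. Solving (3) with $g=m$ gives $\langle\tilde mP_t\varphi\rangle=e^{-t/\tau}\langle\tilde m\varphi\rangle$. By the Markov property,
$$E[\tilde\mu(J_0)\mid J_s,\ s\ge t]=e^{-t/\tau}\tilde\mu(J_t).$$
The law of a two-valued variable is determined by its mean. Hence $\mu(J_t)$, read backwards in time, is the on–off chain. That chain is reversible, which completes the proof. ∎

On–off servers with relaxation times in $(0,\tau]$ realize every value in $(L_1,L_2]$. Thus neither bound can be improved using only $\lambda,\bar\mu,\sigma^2$ and $\tau$.

## IV. A Worst-Case P-K Transform Formula

### A. Comparison at higher queue levels

We now use (9) at every level. Put $\beta=\lambda+1/\tau$ and $r=\lambda/\beta$. Let $\Gamma$ be independent of $Q$, with $P(\Gamma=i)=(1-r)r^i$ for $i\ge0$. For $n\ge-1$, define
$$D_n=P(Q+\Gamma\ge n),\qquad y_n=\tilde w_n+\rho\tau D_n\tilde\mu,\qquad c_n=\langle\tilde\mu y_n\rangle .$$
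Then $y_{-1}=y_0=y$. For $n\ge0$ we have $D_n=rD_{n-1}+(1-r)\langle u_n\rangle$, and therefore
$$\beta(y_n-ry_{n-1})=\tilde w_n/\tau-\lambda\tilde u_n+\rho\langle u_n\rangle\tilde\mu.\tag{13}$$
By (7),
$$c_n=\lambda\langle w_{n-1}\rangle-\bar\mu\langle w_n\rangle+\lambda\kappa D_n\qquad(n\ge0).\tag{14}$$
In particular, $\sum_n|c_n|<\infty$ by Lemma 3.

**Lemma 6.** *For every $k\ge1$, $\sum_{n\ge k}c_n\ge0$. For the on–off server, $c_n=0$ for all $n$.*

*Proof.* By (7), $\langle\mu u_{n+1}\tilde w_n\rangle=C(w_n,u_{n+1})+\rho\langle u_n\rangle\langle\tilde\mu\tilde w_n\rangle$. In view of (13), inequality (9) therefore reads
$$\beta\langle\tilde w_n(y_n-ry_{n-1})\rangle+C(w_n,w_n-w_{n+1})\le0 .$$
Substituting $\tilde w_n=y_n-\rho\tau D_n\tilde\mu$ gives
$$\rho\tau\beta D_n(c_n-rc_{n-1})\ge\beta\langle y_n(y_n-ry_{n-1})\rangle+C(w_n,w_n-w_{n+1}).\tag{15}$$

Fix $\eta>0$ and put
$$d_n=D_n+\eta,\qquad e_n=\|y_n\|^2/d_n,\qquad C_n=C(w_n,w_n).$$
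The sequence $d_n$ is nonincreasing and satisfies $d_n\ge rd_{n-1}$. Hence
$$r\langle y_ny_{n-1}\rangle/d_n\le\sqrt{e_n\cdot re_{n-1}}\le(e_n+re_{n-1})/2 .$$
Also $C(w_n,w_n-w_{n+1})\ge(C_n-C_{n+1})/2$, because $C$ is positive semidefinite. Dividing (15) by $d_n$, we obtain for $n\ge1$
$$\rho\tau\beta\frac{D_n}{d_n}(c_n-rc_{n-1})\ge\frac\beta2(e_n-re_{n-1})+\frac{C_n-C_{n+1}}{2d_n}.\tag{16}$$
For $n=0$, the right side of (15) is $\|y\|^2/\tau+C(u,m)$. By Lemma 5 this is at least $\|y\|^2/(2\tau)$. Since $\beta(1-r)=1/\tau$, inequality (16) holds for $n=0$ with its last term omitted.

Take the weights $a_0=r^k/(1-r)$ and $a_n=r^{(k-n)^+}$ for $n\ge1$. For any sequence with $z_{-1}=z_0$ and any $N\ge k$, telescoping gives
$$\sum_{n=0}^Na_n(z_n-rz_{n-1})=z_N+(1-r)\sum_{n=k}^{N-1}z_n.\tag{17}$$
Multiply (16) by $a_n$ and sum over $0\le n\le N$. By (17), the terms containing $e_n$ have a nonnegative sum. For $n\ge1$, the ratio $a_n/d_n$ is nondecreasing and at most $1/\eta$, so summation by parts gives
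$$\sum_{n=1}^N\frac{a_n}{d_n}(C_n-C_{n+1})\ge-\frac{C_{N+1}}\eta .$$
Here $C_{N+1}\le\langle\mu w_{N+1}^2\rangle\to0$ by dominated convergence, since $\langle\mu m^2\rangle<\infty$. Consequently
$$\sum_{n\ge0}a_n\frac{D_n}{D_n+\eta}(c_n-rc_{n-1})\ge0 .$$
All $D_n$ are positive and $\sum|c_n|<\infty$, so we may let $\eta\downarrow0$. By (17), the limit is $(1-r)\sum_{n\ge k}c_n$. This proves the first claim.

For the on–off server, letting $t\to\infty$ in (3) gives $\tilde w_n=\tau(\lambda u_n-\mu u_{n+1})$. The function $\mu u_{n+1}$ is a multiple of $\mu$, so by (7) it equals $\rho\langle u_n\rangle\mu$. The right side of (13) then vanishes. Since $y_{-1}=y_0$, all $y_n$ are zero. ∎

### B. Moments of queue length and sojourn time

Write $\Delta f(n)=f(n+1)-f(n)$.

**Theorem 2.** *In the model of Section II-A with exponential job sizes,*
$$Ef(Q)\le Ef(Q^*)$$
*for every $f:\{0,1,\dots\}\to\mathbb R$ with $\Delta f\ge0$, $\Delta^2f\ge0$ and $\Delta^3f\ge0$. Here $Q^*$ has the law (2). In particular, $EQ^k\le E(Q^*)^k$ for all integers $k\ge1$, and $Ez^Q\le Ez^{Q^*}$ for all $z\ge1$.*

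*Proof.* For $k\in\mathbb Z$, let $R_k=\sum_{n\ge k}E(Q-n)^+$. These numbers are finite and grow quadratically as $k\to-\infty$. By lack of memory of $\Gamma$,
$$\sum_{n\ge k}D_n=E(Q+\Gamma-k+1)^+=E[R_{k-1-\Gamma}-R_{k-\Gamma}]=(1-r)(ER_{k-1-\Gamma}-R_k).$$
Put $\zeta=\lambda\kappa(1-r)$. Lemma 6 and (14) give
$$(\bar\mu+\zeta)R_k\le\lambda R_{k-1}+\zeta\,ER_{k-1-\Gamma}\qquad(k\ge1),\tag{18}$$
with equality for the on–off server.

Let $M=\sup_{k\ge1}(R_k-R_k^*)$, which is at most $R_1<\infty$. For $k\le0$, Theorem 1 gives
$$R_k-R_k^*=R_1-R_1^*+(1-k)(L-L_2)\le M .$$
Subtracting the on–off equality from (18) and taking the supremum yields $(\bar\mu+\zeta)M\le(\lambda+\zeta)M$. Since $\lambda<\bar\mu$, we conclude that $M\le0$.

Finally, the discrete Taylor formula gives
$$f(i)=f(0)+i\,\Delta f(0)+\sum_{k\ge1}f_k\sum_{n\ge k}(i-n)^+,$$
where $f_1=\Delta^2f(0)$ and $f_k=\Delta^3f(k-2)$ for $k\ge2$. The coefficients $\Delta f(0)$ and $f_k$ are nonnegative. Take expectations and use $L\le L_2$ and $R_k\le R_k^*$. ∎

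**Corollary 1 (worst-case P-K transform formula).** *Under the same assumptions, let $T$ be the stationary sojourn time under first-come, first-served service. Then $ET^k\le E(T^*)^k$ for all integers $k\ge1$. Moreover,*
$$Ee^{\theta T}\le\frac{\delta(1-\tau\theta)}{(\delta-\theta)(1-\tau\theta)-\kappa\theta}\qquad(0\le\theta<\theta_*),$$
*where $\theta_*$ is the smaller root of the denominator. The on–off server attains equality.*

*Proof.* We use the distributional form of Little's law [20]. By (4) with $\varphi=1$, the number of jobs left behind by a departure has the law of $Q$. These are the jobs that arrived during the departing job's sojourn, and that sojourn is independent of later arrivals. Thus $Q$ has a mixed Poisson law with random mean $\lambda T$, and
$$\lambda^kET^k=E[Q(Q-1)\cdots(Q-k+1)].$$
Falling factorials have nonnegative differences of all orders, so Theorem 2 compares the moments. Summing the exponential series gives $Ee^{\theta T}\le Ee^{\theta T^*}$. The latter is (2) at $s=-\theta$, continued up to its first pole. ∎

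## V. General Job Sizes

Here $S$ has any law on $(0,\infty)$ with $ES=1$ and $ES^2<\infty$. The remaining assumptions of Section II-A stay in force.

**Theorem 3.** *The stationary workload satisfies*
$$\frac{\lambda ES^2}{2\delta}\le EV\le\frac{\lambda ES^2}{2\delta}+\frac{\tau\sigma^2}{\delta}.$$
*For the on–off server, $EV^*=\lambda ES^2/(2\delta)+\rho\tau\sigma^2/\delta$. Hence the coefficient 1 of the last term in the upper bound cannot be replaced by a smaller constant.*

*Proof.* The lower bound is (10). For the upper bound, let $X$ now be the arriving work minus the offered capacity, so that $V_t=X_t-\inf_{s\le t}X_s$. Split the rate into its used and unused parts,
$$d=\mu P(V>0\mid J_0),\qquad \ell=\mu-d .$$

**1. A first-passage kernel.** Put $\gamma_a(t)=\inf\{s>t:X_s<X_t-a\}$ and
$$K\varphi(j)=\int_0^\infty P(S>a)\,E[\varphi(J_{\gamma_a(0)})\mid J_0=j]\,da .$$
This is a Markov kernel because $ES=1$. We claim that
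$$\langle d\varphi\rangle=\lambda\langle K\varphi\rangle,\qquad\langle\ell\varphi\rangle=\langle\ell K\varphi\rangle.\tag{19}$$

Serve the jobs in preemptive last-come, first-served order, which does not change $V$. A job of size $S$ arriving at $t$ has received the amount $a<S$ at time $\gamma_a(t)$. So the measure $\mu(J_s)1\{V_s>0\}\,ds$ is the sum, over all jobs, of the images of Lebesgue measure on $(0,S)$ under $a\mapsto\gamma_a(t)$.

Next, $\mu(J_s)1\{V_s=0\}\,ds$ is the Stieltjes measure of the continuous function $I_s=-\inf_{t\le s}X_t$. If $V_t=0$, then $\gamma_a(t)$ is the time at which $I$ passes $I_t+a$. Hence $\gamma_a$ preserves this measure.

In both cases, weight the destination time $s$ by $\varphi(J_s)$. The two marginals of a stationary random measure on pairs of times have equal intensities (the mass transport principle). The Markov property at the source time $t$ then gives (19).

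**2. The used rate has variance at most $\sigma^2$.** By (19), $\langle d\rangle=\lambda$, the probability measure $\nu=\ell\pi/\delta$ satisfies $\nu K=\nu$, and $\pi K$ has density $d/\lambda$ with respect to $\pi$. Relative entropy $H$ does not increase under a Markov kernel, so
$$\int\log\frac{\lambda\ell}{\delta d}\,d\nu=H(\nu K\mid\pi K)\le H(\nu\mid\pi)=\int\log\frac\ell\delta\,d\nu .$$
The right side is finite because $\ell\in L^2(\pi)$. Thus $\int\log(d/\lambda)\,d\nu\ge0$, and Jensen's inequality gives $\langle\ell d\rangle\ge\lambda\delta=\langle d\rangle\langle\ell\rangle$. Since $\mu=d+\ell$, it follows that $\|\tilde d\|\le\sigma$.

**3. The mean workload.** Apply Lemma 1 to $Z=\min(V,N)$, and call the resulting functions $g_N$ and $x_N$. Then $|x_N|\le\lambda+\mu$, and $x_N\to\lambda-d$ in $L^2(\pi)$.

Let $h_N(v)=\int_0^v\min(a,N)\,da$. The increments of the stationary process $h_N(V_t)$ are integrable, and therefore have mean zero. With $S$ independent of $V$, this gives
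$$\langle\mu g_N\rangle=\lambda E[h_N(V+S)-h_N(V)]\le\lambda\langle g_N\rangle+\lambda ES^2/2.\tag{20}$$
Hence $\delta\langle g_N\rangle\le\lambda ES^2/2+\sigma\tau\|x_N\|$. Letting $N\to\infty$ and using Step 2 proves the upper bound.

For the on–off server, $d=\rho\mu$ and $\tilde g_N=\tau x_N\to-\rho\tau\tilde\mu$. Passing to the limit in the equality in (20) gives the stated value. ∎

## VI. Examination of Special Cases

**1. P2P networks.** Let servers of rate $\mu_c$ arrive at rate $\lambda_s$, each leaving at rate $\mu_s$. Their number is an M/M/$\infty$ process, with Poisson stationary law and spectral gap $\mu_s$ (see, e.g., [21, §4.3]). Thus
$$\bar\mu=\mu_c\lambda_s/\mu_s,\qquad\sigma^2=\mu_c\bar\mu,\qquad\tau=1/\mu_s,\qquad\kappa=\mu_c/\mu_s .$$
The rate is not two-valued, so for exponential job sizes Theorem 1 gives
$$L_1\le L<(1+\mu_c/\mu_s)L_1 .$$
The upper bound is Conjecture 6 of [2], including its strict inequality. Corollary 1 adds bounds on all moments of the sojourn time.

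**2. Fading channels.** Let the complex gain $H_t$ of a channel be a circularly symmetric stationary Ornstein–Uhlenbeck process with autocorrelation $e^{-t/\tau}$. It satisfies (1). Our theorems therefore apply to any nonnegative square-integrable rate function of the gain, such as $\log(1+\mathrm{SNR}\,|H_t|^2)$, without quantizing the channel.

**3. The correlation time does not suffice.** Define $\tau_c$ by
$$\tau_c\sigma^2=\int_0^\infty\mathrm{Cov}(\mu(J_0),\mu(J_t))\,dt=\langle\tilde\mu g\rangle,\qquad g=\int_0^\infty P_t\tilde\mu\,dt .$$
Then $\tau_c\le\tau$, with equality in the P2P model. For exponential sizes, (3) gives $\langle\tilde m\tilde\mu\rangle=\langle(\lambda-\mu u)g\rangle$. With (11), we recover the identity of [9]–[11] in the form
$$L=\Big(1+\frac{\tau_c\sigma^2}{\bar\mu}\Big)L_1+\frac{C(u,g)}\delta.\tag{21}$$
The last term can be positive, even for a reversible chain with three states.

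Take a birth–death chain on $\{0,1,2\}$ with
$$\pi=(0.0299,\ 0.0001,\ 0.97),\qquad\mu=(0,\ 20000,\ 100),$$
which jumps from $j$ to each neighbor at rate $0.01/\pi(j)$. Then $\bar\mu=99$. Let $\lambda=89.1$, so that $\rho=0.9$. The Poisson equation for $g$ gives $g(0)-g(1)=-296.01$ and $g(2)-g(1)=97$. Hence $\tau_c\sigma^2=0.01(296.01^2+97^2)$, the first term of (21) is less than $97.3$, and
$$C(u,g)=194\,\big(p_0(1)-0.1\big).$$

Suppose that $C(u,g)\le0$. Then $L<97.3$, so $m(2)\le L/0.97<101$. Given $J_0=1$, the current visit to state 1 has an exponential age of rate 200. Independently of this age, with probability $1/2$ the visit began from state 2, with a queue distributed as $Q$ given $J_0=2$.

An M/M/1 queue with service rate 20000, started from $n$ jobs, empties within this age with probability $z^n$. Here $z$ is the root in $(0,1)$ of
$$\lambda z^2-(\lambda+20200)z+20000=0,$$
and $z>0.99$. Once it has emptied, the queue is empty at any later time with probability at least $1-\lambda/20000>0.995$. Jensen's inequality gives
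$$p_0(1)\ge\tfrac12\cdot0.995\cdot0.99^{101}>0.17 ,$$
which contradicts $C(u,g)\le0$. So Theorem 1 is false with $\tau_c$ in place of $\tau$.

## VII. Conclusion

For Poisson arrivals and exponential job sizes, the mean and variance of the service rate and the relaxation time of its Markov environment determine the worst case exactly. It is an on–off server, at every stable load and simultaneously for all integer moments of queue length and sojourn time. This gives a precise form to the link between rate fluctuation and delay proposed in [1], and it shows that the P2P bound does not depend on the structure of the P2P model.

For general job sizes we have not found the exact worst case. Theorem 3 places the largest excess over the P-K workload between $\rho\tau\sigma^2/\delta$ and $\tau\sigma^2/\delta$. Whether the first value is always the correct one remains open.
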